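# Zap Q-Learning With Nonsmooth Function Approximation and Parameter-Dependent Exploration

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen, Devraj, Bušić and Meyn studied the ODE associated with Zap Q-learning. They assumed a smooth and globally Lipschitz function class, a coercive mean field, and a training policy that ignores the parameter. This paper gives almost sure results for the stochastic recursion without these assumptions. The function class is required to be locally Lipschitz and definable in an o-minimal structure, with derivatives of polynomial growth. Deep ReLU networks are included. The training policy may depend on the current parameter, as in Gibbs exploration. There are two main conclusions:

(i) With a score term in the Jacobian estimate, an averaged gain, and a safeguard that acts finitely often, the estimates either converge to a single stationary point or tend to infinity. Coercivity excludes the second alternative. The same holds for the unmodified algorithm under oblivious training, provided the function class is Lipschitz and the regularization exceeds an explicit threshold.

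(ii) With a restart rule, the estimates converge to a solution of the projected Bellman equation whenever one exists. No coercivity, uniqueness or non-degeneracy is needed.

**Keywords:** Reinforcement learning, Q-learning, Stochastic approximation, o-minimal structures

## 1 Introduction

Q-learning is usually run with a nonsmooth neural network, and with a training policy that follows the current estimate of the Q-function. Convergence theory for Zap Q-learning covers neither feature.

The goal is to find a root of $\bar f(\theta)=\mathsf E[f(\theta,\Phi_{n+1})]$, where $\Phi$ is a finite Markov chain in steady state. The Zap stochastic approximation (SA) algorithm of [6] is modeled on the regularized Newton-Raphson flow

$$\tfrac{d}{dt}\vartheta=-[\varepsilon I+A^\top A]^{-1}A^\top\bar f(\vartheta),\qquad A=\partial\bar f(\vartheta). \tag{1}$$

The main theorem of [6], Thm. 2.2, concerns this flow. It assumes that training is *oblivious* (independent of $\theta$), that the approximation $Q^\theta$ is $C^1$ and Lipschitz in $\theta$, and that $\|\bar f\|$ is coercive. Its conclusion is that $A^\top\bar f\to0$ along solutions. Global asymptotic stability follows if there is a unique root, the Jacobian there is non-singular, and $A^\top\bar f$ vanishes nowhere else. The later version [7] gives a consistency theorem for the algorithm. It retains oblivious training, smoothness, coercivity and non-degeneracy, and assumes bounded iterates.

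Neural networks violate these hypotheses. Products of weights are not globally Lipschitz, and the ReLU is not differentiable. A hidden unit with zero outgoing weights makes $Q^\theta$ constant along a line, and permuting hidden units produces multiple roots.

The contributions of this paper are as follows.

(i) Prop. 2.1 extends the theory of the flow to nonsmooth, non-coercive mean fields.

(ii) Thm. 2.2 establishes stability and single-point convergence for the stochastic recursion. It allows parameter-dependent training, which was posed as an open problem in [6, Section 2.1, item IV].

(iii) Thm. 2.3 shows that restarts reduce the hypotheses on the roots of $\bar f$ to the necessary one: a root exists.

The main tool is a quantitative chain rule, Lemma A.2. Jacobians sampled anywhere within distance $\delta$ of a line segment reproduce the derivative along the segment with integrated error $O(\delta)$. This leads to an energy inequality with summable errors, even though the Jacobian samples are discontinuous in the parameter and correlated with the chain.

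**Literature review** Zap Q-learning was introduced in [10], and a version without matrix inversion is analyzed in [17] for oblivious training. Mehta and Meyn [15] point out that Zap theory remains confined to oblivious training, and that a score term enters the Jacobian otherwise. For ordinary linear Q-learning, a suitable Gibbs policy ensures bounded estimates and the existence of a root [17], but the root need not be unique [15].

Our nonsmooth calculus comes from [5, 9]. Single-point convergence is obtained by the Kurdyka-Łojasiewicz method [13, 4], which Tadić [19] developed for smooth stochastic gradient search. The closest nonsmooth results are those of Lai and Song [14] and Chzhen and Schechtman [8]. They treat bounded deterministic subgradient sequences in polynomially bounded structures, using stratifications.

Several other ingredients are borrowed. The score estimator is that of policy gradient methods [3], and the safeguard is a form of expanding truncation [1]. The averaged gain and the energy function are matrix analogues of those for Adam [2]. The enlarged Jacobian follows Goldstein [12], the use of Poisson's equation follows [16], and the compactness argument in Appendix B is in the spirit of [18].

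## 2 Zap Q-Learning with Nonsmooth Function Approximation

### 2.1 Model and Mean Flow

Consider an MDP with finite state space $\mathsf X$, finite action space $\mathsf U$, transition matrices $P_u$, reward $r$ and discount factor $\beta$. Given the past, $U_n$ is drawn from $\pi_{\theta_n}(\cdot\mid X_n)$. Put $\Phi_{n+1}=(X_n,U_n,X_{n+1})$, and for $z=(x,u,x')$ let

$$f(\theta,z)=\Big(r(x,u)+\beta\max_{u'}Q^\theta(x',u')-Q^\theta(x,u)\Big)\zeta^\theta(x,u)\in\mathbb R^p,\qquad\theta\in\mathbb R^d .$$

The proofs use only the assumptions below, not this particular form of $f$.

A *conservative Jacobian* for a locally Lipschitz map $q$ is a locally bounded set-valued map $J$, with closed graph and nonempty convex values, that satisfies the chain rule. That is, for every absolutely continuous curve $\vartheta$ and almost every $t$,

$$\tfrac d{dt}q(\vartheta(t))=D\dot\vartheta(t)\quad\text{for all }D\in J(\vartheta(t)).$$

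It coincides with the ordinary derivative almost everywhere [5]. The word *definable* refers to a fixed o-minimal structure on the real field that contains the exponential function [11, 20].

**Assumption A1.** One of the following holds.

- Training is oblivious, and $X$ is irreducible.
- $\pi_\theta(u\mid x)\propto\exp\ell_u(\theta,x)$ with $\ell$ bounded, and $X$ is irreducible and aperiodic under the uniform policy.

**Assumption A2.** The maps $f(\cdot,z)$ and $\ell(\cdot,x)$ are locally Lipschitz, with conservative Jacobians $J^f_z$ and $J^\ell_x$. The algorithm uses Borel selections $D^f_z$ and $D^\ell_x$ of them.

**Assumption A3.** The maps $f,\ell,J^f,J^\ell$ are definable, and the Jacobians grow at most polynomially in $\|\theta\|$.

Conditions on $\ell$ are ignored under oblivious training.

A2 and A3 hold when $Q^\theta$ and $\zeta^\theta$ are networks built from affine layers, ReLU, maxima, sigmoids and softmax, with derivatives computed by backpropagation [5]. The policy may then be a Gibbs policy for $Q^\theta$ mixed with the uniform policy, with $\ell=\log\pi$. Under the hypotheses of [6, Thm. 2.2], A1 and A2 hold with $J_z^f$ the convex hull of the derivatives given by the greedy actions (see [6, Lemma C.2]). This $J^f_z$ is bounded.

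Let $\mathsf Z$ be the set of triples $z$ with $\pi_\theta(u\mid x)P_u(x,x')>0$. With the parameter frozen at $\theta$, the chain $\Phi$ on $\mathsf Z$ has transition matrix $\Pi_\theta$, invariant pmf $\varpi_\theta$ and expectation $\mathsf E_\theta$. Define

$$\bar f(\theta)=\sum_z\varpi_\theta(z)f(\theta,z),\qquad V=\tfrac12\|\bar f\|^2 .$$

The projected Bellman equation is $\bar f(\theta)=0$.

To differentiate $\bar f$, let $\chi_\theta(x,u)=\mathbf 1_u-\pi_\theta(\cdot\mid x)\in\mathbb R^{\mathsf U}$ and

$$c_\theta(x)=\sum_{k\ge0}\mathsf E_\theta\big[f(\theta,\Phi_{k+1})\chi_\theta(X_0,U_0)^\top\mid X_0=x\big].$$

For $z=(x,u,x')$, stack $f(\cdot,z)$ and $\ell(\cdot,x)$ into one map $q_z$, with stacked Jacobian $J_z$ and selection $D_z$. Set $W_z(\theta)=\varpi_\theta(z)\,[\,I\ \ c_\theta(x)\,]$. Under oblivious training, set instead $q_z=f(\cdot,z)$ and $W_z=\varpi(z)I$. With $B(\theta,\delta)$ the closed ball, define

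$$\mathcal A_\delta(\theta)=\sum_zW_z(\theta)\operatorname{conv}J_z(B(\theta,\delta)),\qquad\sigma_\delta(\theta)=\min_{A\in\mathcal A_\delta(\theta)}\|A^\top\bar f(\theta)\| .$$

Write $\mathcal A=\mathcal A_0$, and call $\theta$ *stationary* if $\sigma_0(\theta)=0$. We read (1) as a differential inclusion, with $A\in\mathcal A(\vartheta)$.

A set-valued notion of stationarity is needed even in the setting of [6]. Take one state, two equally likely actions, $r=\zeta=1$ and $Q^\theta=(\theta,-\theta)$. Then $\bar f(\theta)=1+\beta|\theta|$, and every choice of greedy action gives $|A\bar f|\ge\beta$ everywhere.

**Proposition 2.1.** Suppose A1 and A2 hold.

(i) The inclusion (1) has a solution on $[0,\infty)$ from each initial condition. Along any solution $V$ is non-increasing, and every limit point is stationary.

(ii) If $\|\bar f\|$ is coercive and there is only one stationary point, then that point is globally asymptotically stable.

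(iii) If A3 holds, then each solution either converges or tends to infinity. □

The proof is given in Appendix B.

### 2.2 Zap Q-Learning

We use step-sizes $\alpha_n=n^{-a}$ and $\gamma_n=n^{-\rho}$, where

$$a\le1,\qquad 9(1-a)<\rho<4a-3 . \tag{2}$$

This includes the choice $a=1$, $\rho\in(\frac12,1)$ of [6]. Put $t_n=\sum_{k=1}^n\alpha_k$ and $\kappa=\min(\rho/3,\,a-\rho)$. Then (2) gives $\kappa>3(1-a)$.

Write $f_{n+1}=f(\theta_n,\Phi_{n+1})$. The score is the row vector $\Lambda_n=\chi_{\theta_n}(X_n,U_n)^\top D^\ell_{X_n}(\theta_n)$. It is taken to be zero for $n<0$, and under oblivious training. Let $m_0=0$ and $m_n=\lfloor\log_2n\rfloor^2$.

**Algorithm 1.** Given $\theta_0$ and $\varepsilon>0$, update for $n\ge0$:

$$A_{n+1}=D^f_{\Phi_{n+1}}(\theta_n)+f_{n+1}\sum_{k=n-m_n}^n\Lambda_k \tag{3a}$$

$$\hat A_{n+1}=\hat A_n+\gamma_{n+1}[A_{n+1}-\hat A_n] \tag{3b}$$

$$H_{n+1}=H_n+\gamma_{n+1}[\varepsilon I+\hat A_{n+1}^\top\hat A_{n+1}-H_n] \tag{3c}$$

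$$\theta_{n+1}=\theta_n-\alpha_{n+1}H_{n+1}^{-1}\hat A_{n+1}^\top f_{n+1} \tag{3d}$$

The values $\hat A_0,H_0$ are irrelevant because $\gamma_1=1$. We call (3c) the *averaged gain*. The *original gain* replaces it by $H_{n+1}=\varepsilon I+\hat A_{n+1}^\top\hat A_{n+1}$. With oblivious training this is exactly the algorithm of [6]. For that case define

$$\mathcal A_\infty=\sum_z\varpi(z)\operatorname{conv}J_z(\mathbb R^d),\qquad\varepsilon_0=\sup\{-\langle Av,A'v\rangle:A,A'\in\mathcal A_\infty,\ \|v\|\le1\}.$$

Note that $0\le\varepsilon_0\le\frac14(\operatorname{diam}\mathcal A_\infty)^2$.

Outside the oblivious Lipschitz case, the algorithm is run in *stages*. Each stage has a starting point and a permitted ball centered there. If (3d) would leave the ball, the update is refused. The parameter is then held fixed until the time index reaches a power of two, when it is set to the starting point of a new stage. The recursions (3a)–(3c) continue throughout.

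**Rule S1.** Every stage starts from $\theta_0$, and the radius at time $n$ is $\log(n+2)$.

**Theorem 2.2.** Suppose A1–A3 and (2) hold, together with one of the following:

(a) Training is oblivious, each $J^f_z$ is bounded, and no safeguard is used. The gain is either averaged with any $\varepsilon>0$, or original with $\varepsilon>\varepsilon_0$.

(b) Rule S1 and the averaged gain are used, with any $\varepsilon>0$. Either $a=1$, or $\|\bar f\|$ is coercive.

Then the following hold almost surely, from each initial condition.

(i) There are finitely many stages, $V(\theta_n)$ has a finite limit, and $\|\theta_n\|=o(\sqrt{t_n})$.

(ii) Either $\|\theta_n\|\to\infty$, or $\theta_n$ converges to a stationary point $\theta_\infty$ and $V(\theta_n)-V(\theta_\infty)=o(1/t_n)$.

(iii) If $\|\bar f\|$ is coercive, then $\theta_n$ converges. If also every stationary point is a root, then the limit is a root.

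(iv) In case (a), and in case (b) whenever $\theta_n$ converges,

$$\min_{2^i\le n<2^{i+1}}\sigma_{n^{-\kappa/2}}(\theta_n)^2=o\big(2^{-i(1-a)}\big).\qquad\square$$

The proof is given in Appendix C.

**Implications of Thm. 2.2.** Boundedness of the iterates is a conclusion in (iii), and it requires no rate of growth for $\|\bar f\|$. Stationary points need not be isolated, and $\bar f$ need not be differentiable at the limit.

If $\mathcal A(\theta_\infty)$ is a single matrix $A$, then Lemma C.2 gives $\hat A_n\to A$. The averaged gain then has the same limit as the original one.

Replacing $\zeta$ by $M^{1/2}\zeta$ gives the same results for the Zap GQ algorithm of [6], for any fixed positive definite weight $M$.

### 2.3 Convergence to a Root

A stationary point need not be a root. The classical remedy is to restart from new initial conditions. For the parameter to converge, however, the restarts must eventually stop. The test must therefore distinguish slow progress toward a degenerate root from convergence to a non-root. The rate $o(1/t_n)$ makes this possible, because it does not depend on the function class.

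**Rule S2.** Stage $\nu=0,1,\dots$ starts from $\theta^{(\nu)}$, where $\{\theta^{(\nu)}\}$ is a fixed dense sequence in $\mathbb R^d$ with $\|\theta^{(\nu)}\|=O(\nu)$. A stage that starts at time $n^\circ$ has constant radius $\log(n^\circ+2)$. At each time $n=2^{i+1}>n^\circ$, let $\hat y_n$ be the average of the latest $2^{\lceil2\rho i/3\rceil}$ samples $f_k$. A new stage starts at that time if an update has been refused, or if

$$(1+t_n-t_{n^\circ})\|\hat y_n\|^2>1 .$$

Almost every realization of an independent i.i.d. standard Gaussian sequence is an admissible choice of starting points.

**Theorem 2.3.** Suppose A1–A3 and (2) hold. Run Algorithm 1 with Rule S2, the averaged gain and any $\varepsilon>0$. If $\bar f$ has a root, then almost surely there are finitely many stages, $\theta_n$ converges to a root, and $\|\bar f(\theta_n)\|^2=o(1/t_n)$. □

The proof is given in Appendix D.

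**Limitations.** Thm. 2.3 involves global search and gives no bound on the number of stages. For the original gain we prove nothing when $\varepsilon\le\varepsilon_0$, whereas [7] addresses every $\varepsilon>0$ under its own hypotheses, which do not include definability. Policies and eligibility vectors must be continuous in $\theta$, so exact $\epsilon$-greedy training is not covered. No claim is made about asymptotic covariance.

# Appendix

## A Geometry of the Mean Field

### A.1 The derivative

In the second case of A1 the logits $\ell$ range over a compact cube. On that cube $\Pi$, $\varpi$ and the fundamental matrix $(I-\Pi+\mathbf 1\varpi)^{-1}$ are smooth definable functions of the logits. The entries of $\varpi$ are bounded away from zero. The same is true of some fixed power of $\Pi$, so mixing is uniformly geometric.

Since $\chi_\theta(X_0,U_0)$ has conditional mean zero, the series defining $c_\theta$ converges geometrically. Its sum is obtained by substituting the fundamental matrix for $\sum_k\Pi_\theta^k$. Thus $W_z$ is smooth in the logits and affine in the values of $f$. It is definable under A3.

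**Lemma A.1.** Under A1 and A2, along any absolutely continuous curve,

$$\tfrac d{dt}\bar f(\vartheta)=\sum_zW_z(\vartheta)\tfrac d{dt}q_z(\vartheta)\quad\text{a.e.} \tag{4}$$

Hence $\mathcal A$ is a conservative Jacobian for $\bar f$. On a ball where $f$ and all $J_z$ are bounded by $L\ge1$,

$$\|W_z(\theta')-W_z(\theta)\|\le CL^2\|\theta'-\theta\|,$$

$$\Big\|\bar f(\theta')-\bar f(\theta)-\sum_zW_z(\theta)[q_z(\theta')-q_z(\theta)]\Big\|\le CL^3\|\theta'-\theta\|^2 .$$

Both left sides vanish under oblivious training.

*Proof.* The oblivious case is immediate. Otherwise $\bar f$ is a smooth function of the logits and the values of $f$. A variation $\dot\ell$ of the logits gives $\dot\Pi(z',z)=\Pi(z',z)\chi(x,u)^\top\dot\ell(x)$ for $z=(x,u,x')$. Differentiating $\varpi=\varpi\Pi$ gives $\dot\varpi=\sum_{k\ge0}\varpi\dot\Pi\Pi^k$. Therefore

$$\sum_z\dot\varpi(z)f(\theta,z)=\sum_z\varpi(z)c_\theta(x)\dot\ell(x),$$

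which proves (4). The first bound follows from the form of $W_z$ described above. The second follows by integrating (4) along a segment. □

By Carathéodory's theorem, $(\theta,\delta)\mapsto\mathcal A_\delta(\theta)$ has closed graph and is locally bounded. So $\sigma_\delta(\theta)$ is jointly lower semicontinuous. It is non-increasing in $\delta$.

### A.2 A chain rule in a tube

We use three standard facts about definability [11].

- Sets given by first-order formulas in definable sets are definable.
- *Choice:* a definable set-valued map with nonempty values has a definable selection.
- *Uniform monotonicity:* for a definable family of real functions on an interval, there is a number $N_0$ with the following property. After removal of finitely many points, each member is $C^1$ and monotone on each of at most $N_0$ open intervals covering the rest of its domain.

**Lemma A.2.** Let $q$ be locally Lipschitz and definable, with definable conservative Jacobian $J$. There is $N<\infty$ such that the following holds for all $\theta,v\in\mathbb R^d$ and $\delta>0$. Let $L$ bound $J$ on the closed $\delta$-neighborhood of the segment $[\theta,\theta+v]$. Put $\dot q(t)=\frac d{dt}q(\theta+tv)$, with value zero at the finitely many points where this is undefined. Then

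$$\int_0^1\max\big\{\|Dv-\dot q(t)\|:D\in J(B(\theta+tv,\delta))\big\}\,dt\le NL\delta ,$$

and the total variation of $\dot q$ on $[0,1]$ is at most $NL\|v\|$.

*Proof.* The maximum is attained by compactness. Choose a maximizing pair $\vartheta(t)\in B(\theta+tv,\delta)$ and $D(t)\in J(\vartheta(t))$, definably in $(\theta,v,\delta,t)$. Set

$$\xi_1(t)=\vartheta(t)-\theta-tv,\qquad\xi_2(t)=q(\vartheta(t))-q(\theta+tv).$$

The chain rule makes $q$ $L$-Lipschitz on the neighborhood, which is convex. Hence $\|\xi_1\|\le\delta$, $\|\xi_2\|\le L\delta$ and $\|\dot q\|\le L\|v\|$.

Each coordinate of these three functions has a bounded number of monotone $C^1$ pieces, uniformly in $(\theta,v,\delta)$. This proves the bound on the variation of $\dot q$. It also gives $\int\|\dot\xi_1\|\le C\delta$ and $\int\|\dot\xi_2\|\le CL\delta$.

On each piece, the chain rule along $\vartheta$ gives $\dot\xi_2=D(v+\dot\xi_1)-\dot q$ almost everywhere. Thus

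$$Dv-\dot q=\dot\xi_2-D\dot\xi_1 , \tag{5}$$

and integration completes the proof. □

### A.3 A gradient inequality

The same identity gives a Kurdyka-Łojasiewicz inequality for the enlarged Jacobian.

**Lemma A.3.** Assume A1–A3. For each closed ball $\mathcal K$ and each level $V_*$, there exist $\bar s>0$ and a non-increasing integrable function $\psi:(0,\bar s)\to(0,\infty)$ such that

$$\psi(s)\,\sigma_{s^2}(\theta)\ge1\qquad\text{whenever }\theta\in\mathcal K\text{ and }s=V(\theta)-V_*\in(0,\bar s).$$

*Proof.* The set $V(\mathcal K)-V_*$ is definable, so it either contains or avoids an interval $(0,\bar s)$. In the latter case there is nothing to prove.

In the former case, let $\mu(s)$ be the minimum of $\sigma_{s^2}$ on $\mathcal K\cap\{V=V_*+s\}$. Choose definably a minimizer $\theta(s)$ and a matrix

$$A(s)=\sum_zW_z(\theta(s))\sum_i\omega_{zi}(s)D_{zi}(s),\qquad\|A(s)^\top\bar f(\theta(s))\|=\mu(s).$$

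Here the $\omega_{zi}$ are boundedly many convex weights, $D_{zi}(s)\in J_z(\vartheta_{zi}(s))$, and $\|\vartheta_{zi}(s)-\theta(s)\|\le s^2$. After shrinking $\bar s$, all these functions are $C^1$, as are $q_z\circ\theta$ and $q_z\circ\vartheta_{zi}$.

The functions $\vartheta_{zi}-\theta$ and $q_z\circ\vartheta_{zi}-q_z\circ\theta$ are definable and $O(s^2)$. The coordinates of their derivatives are monotone near zero, so they have limits, and these limits must be zero. As in (5), it follows that $D_{zi}\theta'-(q_z\circ\theta)'\to0$ outside a null set.

Differentiating $V(\theta(s))=V_*+s$ and using (4), we get

$$1=\bar f(\theta(s))^\top A(s)\theta'(s)+o(1)\le\mu(s)\|\theta'(s)\|+o(1).$$

By continuity, $2\mu(s)\|\theta'(s)\|\ge1$ for all small $s$. The coordinates of $\theta(s)$ are bounded and monotone near zero, so $\|\theta'\|$ is integrable there. It is also monotone near zero. Take $\psi=2\|\theta'\|$ if it is non-increasing, and a constant upper bound for $2\|\theta'\|$ otherwise. □

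We write $\Psi(s)=\int_0^s\psi$. Note that $s\psi(s)\le\Psi(s)\to0$ as $s\downarrow0$.

## B Proof of Prop. 2.1

Let $\vartheta$ be a solution and $y=\bar f(\vartheta)$. By Lemma A.1, $\dot y=A\dot\vartheta$ almost everywhere, so (1) reads $\varepsilon\dot\vartheta+A^\top(y+\dot y)=0$. Taking the inner product with $\dot\vartheta$ gives

$$V(\vartheta(T))+\int_0^T\big(\varepsilon\|\dot\vartheta\|^2+\|\dot y\|^2\big)dt=V(\vartheta(0)). \tag{6}$$

In particular, $\|\vartheta(T)-\vartheta(0)\|^2\le TV(\vartheta(0))/\varepsilon$.

*Existence.* Let $\bar f^k$ be a mollification of $\bar f$ at scale $1/k$. Its Jacobian at $\theta$ lies in $\operatorname{conv}\mathcal A(B(\theta,1/k))$. Let $\vartheta^k$ solve the corresponding smooth ODE, and put $y^k=\bar f^k(\vartheta^k)$ and $A^k=\partial\bar f^k(\vartheta^k)$.

By (6) for $\bar f^k$, these solutions exist on $[0,T]$ and remain in a common ball, so they are uniformly Lipschitz. Along a subsequence, $(\vartheta^k,y^k)$ converges uniformly to $(\vartheta,y)$ with $y=\bar f(\vartheta)$, and the derivatives converge weakly in $L^2$.

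For each $t$, the limit points of $A^k(t)$ lie in $\mathcal A(\vartheta(t))$. Hence $A^k\dot\vartheta\to\dot y$ boundedly almost everywhere. Test $\varepsilon\dot\vartheta^k+(A^k)^\top(y^k+\dot y^k)=0$ against $\dot\vartheta$ and pass to the limit. This shows that $(\vartheta,y)$ satisfies (6).

Consequently the $L^2$ norms of $(\sqrt\varepsilon\dot\vartheta^k,\dot y^k)$ converge to the norm of the weak limit, so convergence is strong. Along a further subsequence, $\dot\vartheta^k\to\dot\vartheta$ almost everywhere. At such a time, any limit point of $A^k(t)$ verifies (1). Concatenation gives a solution on $[0,\infty)$.

*Limit points.* Suppose a limit point is not stationary. By lower semicontinuity of $\sigma_0$, the speed $\|\dot\vartheta\|$ is bounded above and away from zero on some ball around it. The upper bound forces the solution to spend infinite time in that ball. The lower bound then contradicts (6). This proves (i).

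In (ii), the unique stationary point is the unique minimizer of the coercive function $V$. Lyapunov stability follows because $V$ is non-increasing, and attraction follows from (i).

For (iii), let $\mathcal K$ be a ball centered at a limit point, and let $V_*=\lim V(\vartheta(t))$. If $V_*$ is reached in finite time, the solution is constant afterwards by (6). Otherwise, Lemma A.3 and $\|\dot\vartheta\|\ge\sigma_0(\vartheta)/C$ give

$$\|\dot\vartheta\|\le-C'\tfrac d{dt}\Psi(V(\vartheta)-V_*)$$

at almost all late times with $\vartheta\in\mathcal K$. The length traveled in $\mathcal K$ is therefore finite, and the solution converges to its center. □

## C Proof of Thm. 2.2

The lemmas in this appendix apply in cases (a) and (b), and also in the setting of Thm. 2.3.

### C.1 Blocks

Divide each interval $[2^i,2^{i+1})$ into blocks of length $b=2^{\lceil2\rho i/3\rceil}$. For a block $[n,n+b)$, put

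$$\tau=b\alpha_n,\qquad\lambda=b\gamma_n,\qquad h=\tau/\lambda,\qquad\eta=n^{-\kappa},\qquad w=n^\rho\log^2n .$$

Let $R=1+\|\theta_n\|$ in case (a), and $R=1$ under Rules S1 and S2. A block is *regular* if (3d) holds at every step $k\to k+1$ with $n-3w\le k<n+b$.

Write $Y\lesssim Y'$, or $Y=\tilde O(Y')$, if $\|Y\|\le C(\log n)^CY'$ with a deterministic $C$, for all $n$ beyond an almost surely finite index. The definitions give

$$b^{-1/2}+\lambda+h+b/n\lesssim\eta,\qquad\tau\lesssim\lambda\eta .$$

Always $H_k\ge\varepsilon I$ for $k\ge1$. In case (a), $A_k,\hat A_k,H_k$ are bounded and $\|\theta_{k+1}-\theta_k\|\le C\alpha_{k+1}(1+\|\theta_k\|)$. Under S1 or S2 we have $\|\theta_k\|=O(\log k)$, and restarts occur only at block boundaries. By polynomial growth, in all cases and for $n\le k<n+b$,

$$A_{k+1},\hat A_k,H_k\lesssim1,\qquad f_{k+1}\lesssim R,\qquad\theta_k-\theta_n\lesssim\tau R,\qquad\hat A_{k+1}-\hat A_n,\ H_{k+1}-H_n\lesssim\lambda . \tag{7}$$

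Each increment proposed by (3d) is $\tilde O(\alpha_nR)$. These bounds hold on every sample path beyond a deterministic index, so they may be used inside conditional expectations.

### C.2 Noise statistics

Let $N_k(z)$ count the indices $l\in[n,k)$ with $\Phi_{l+1}=z$. Let $\bar D_z$ be the average of $D_z(\theta_l)$ over all such indices in the block, and let $\bar A=b^{-1}\sum_{l=n}^{n+b-1}A_{l+1}$.

**Lemma C.1.** For every late block and $n\le k\le n+b$,

$$N_k(z)=(k-n)\varpi_{\theta_n}(z)+\tilde O(\eta b), \tag{8}$$

$$\bar A=\sum_zW_z(\theta_n)\bar D_z+\tilde O(\eta). \tag{9}$$

*Proof.* Let $\mathcal F_l=\sigma(X_0,\Phi_1,\dots,\Phi_l)$. The fundamental matrix provides a uniformly bounded, $\mathcal F_n$-measurable solution of $\varphi-\Pi_{\theta_n}\varphi=\mathbf 1_z-\varpi_{\theta_n}(z)$. Then $\mathbf 1_z(\Phi_{l+1})-\varpi_{\theta_n}(z)$ equals

$$[\varphi(\Phi_{l+1})-\Pi_{\theta_l}\varphi(\Phi_l)]+[(\Pi_{\theta_l}-\Pi_{\theta_n})\varphi(\Phi_l)]+[\Pi_{\theta_n}\varphi(\Phi_l)-\Pi_{\theta_n}\varphi(\Phi_{l+1})].$$

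The first term is a bounded martingale difference. By Azuma's inequality, all its partial sums in the block are $O(\sqrt{b\log n})$ with probability at least $1-n^{-2}$. The second term is $\tilde O(\tau)$, and the third telescopes. The Borel-Cantelli lemma gives (8). In particular, every $z$ is visited in every late block.

Under oblivious training, (9) follows from (8). Otherwise let $m$ be the common value of $m_k$ on the block. Interchanging sums and discarding $O(m^2)$ boundary terms gives

$$b\bar A=\sum_{k=n}^{n+b-1}D^f_{\Phi_{k+1}}(\theta_k)+\sum_{k=n}^{n+b-1-m}Y_k+\tilde O(1),\qquad Y_k=\Big(\sum_{l=k}^{k+m}f_{l+1}\Big)\Lambda_k .$$

For $k\le l\le k+m$ we have $\theta_l-\theta_k\lesssim\alpha_n$. Given $\mathcal F_k$, the next $m+1$ transitions can therefore be coupled with those of the chain frozen at $\theta_k$, with failure probability $\tilde O(\alpha_n)$. The tail after $m$ terms of the series for $c_{\theta_k}$ is smaller than any power of $n$. Using also $\theta_k-\theta_n\lesssim\tau$, we obtain

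$$\mathsf E[Y_k\mid\mathcal F_k]=c_{\theta_n}(X_k)D^\ell_{X_k}(\theta_k)+\tilde O(\tau).$$

The variable $Y_k$ is $\tilde O(1)$ and $\mathcal F_{k+m+1}$-measurable. Along each residue class modulo $m+1$, the terms $Y_k-\mathsf E[Y_k\mid\mathcal F_k]$ are thus martingale differences. By Azuma's inequality and Borel-Cantelli, their total is $\tilde O(\sqrt b)$. Hence

$$\bar A=\sum_z\frac{N_{n+b}(z)}b\,[\,I\ \ c_{\theta_n}(x)\,]\bar D_z+\tilde O(\eta),$$

and (8) gives (9). □

Summing (3b) and using (7), we also have

$$\hat A_{n+b}=\hat A_n+\lambda(\bar A-\hat A_n)+\tilde O(\lambda\eta). \tag{10}$$

**Lemma C.2.** For a regular block there is $\delta\lesssim\eta R$ such that

$$\operatorname{dist}(\hat A_k,\mathcal A_\delta(\theta_n))\lesssim\eta,\qquad n-w\le k\le n .$$

Consequently $\sigma_\delta(\theta_n)\le\|\hat A_n^\top\bar f(\theta_n)\|+\tilde O(\eta R)$. Moreover, for each compact $\mathcal K$ there is a constant $C_{\mathcal K}$ such that $\|H_n\|\le C_{\mathcal K}$ for all late regular blocks with $\theta_n\in\mathcal K$.

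*Proof.* We have $w\alpha_n\lesssim\eta$. So for a suitable $\delta\lesssim\eta R$, all parameters in the time window $[n-3w,n]$ lie in $B(\theta_n,\delta)$. In case (a) this uses that $1+\|\theta_k\|$ changes by a factor $1+o(1)$ over the window.

By (9) and Lemma A.1, the average $\bar A$ of each block in the window is within $\tilde O(\eta)$ of the convex set $\mathcal A_\delta(\theta_n)$. By (10), crossing such a block, with its own value $\lambda'$ of $\lambda$, multiplies the distance of $\hat A$ from this set by at most $1-\lambda'$ and adds $\tilde O(\lambda'\eta)$. The initial distance is $\tilde O(1)$, and the values $\lambda'$ sum to at least $\log^2n$ before time $n-w$. Together with (7), this proves the distance bound, and hence the bound on $\sigma_\delta$.

If $\theta_n\in\mathcal K$, it follows that $\hat A_k$ is bounded by a constant on $[n-w,n]$. Earlier terms have total weight $O(e^{-\log^2n})$ in the average (3c). This bounds $H_n$. □

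### C.3 The energy inequality

At the start of a block, define

$$y=\bar f(\theta_n),\qquad g=\hat A_n^\top y,\qquad v=-H_n^{-1}g,\qquad E=V(\theta_n)+\tfrac12h\,g^\top H_n^{-1}g .$$

A subscript $+$ denotes the same quantity for the next block.

**Lemma C.3.** There is $c>0$ such that, for regular blocks,

$$\theta_{n+b}=\theta_n+\tau v+\tilde O(\tau\eta R),\qquad E_+\le E-c\tau\|v\|^2+\tilde O(\tau\eta R^2).$$

*Proof. Step 1: the path is nearly straight.* In (3d), replace the step-size, the gain and the parameter in $f$ by their values at time $n$. By (7), this costs $\tilde O(\alpha_n\eta R)$ per step. Then (8) gives

$$\theta_k=\theta_n+(k-n)\alpha_nv+\tilde O(\tau\eta R),\qquad n\le k\le n+b . \tag{11}$$

*Step 2: the sampled Jacobians satisfy a chain rule.* Fix $z$. For $t\in[0,1)$, put $k(t)=n+\lfloor bt\rfloor$ and

$$\iota(t)=\mathbf 1_z(\Phi_{k(t)+1}),\qquad\dot q(t)=\tfrac d{dt}q_z(\theta_n+t\tau v).$$

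By (11), $\theta_{k(t)}$ is within $\tilde O(\tau\eta R)$ of $\theta_n+t\tau v$. Lemma A.2 gives

$$\frac{N_{n+b}(z)}b\,\tau\bar D_zv=\int_0^1\iota(t)\,\tau D_z(\theta_{k(t)})v\,dt=\int_0^1\iota(t)\dot q(t)\,dt+\tilde O(\tau\eta R).$$

By (8), $\int_0^t(\iota-\varpi_{\theta_n}(z))\lesssim\eta$ uniformly in $t$. The supremum and total variation of $\dot q$ are $\tilde O(\tau R)$. Integration by parts therefore replaces $\iota$ by $\varpi_{\theta_n}(z)$ in the last integral, at a cost $\tilde O(\tau\eta R)$.

Divide by $N_{n+b}(z)/b=\varpi_{\theta_n}(z)+\tilde O(\eta)$, which is bounded away from zero:

$$\tau\bar D_zv=q_z(\theta_n+\tau v)-q_z(\theta_n)+\tilde O(\tau\eta R).$$

Multiply by $W_z(\theta_n)$ and sum over $z$. By (9), (11) and Lemma A.1, $y_+-y=\tau\bar Av+\tilde O(\tau\eta R)$. Hence

$$V(\theta_{n+b})-V(\theta_n)=\tau\,y^\top\bar Av+\tilde O(\tau\eta R^2). \tag{12}$$

*Step 3: cancellation.* Write $\hat A=\hat A_n$ and $H=H_n$. From (10) and $y_+-y\lesssim\tau R\lesssim\lambda\eta R$,

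$$g_+-g=\lambda(\bar A^\top y-g)+\tilde O(\lambda\eta R).$$

Likewise $H_+-H=\lambda\Gamma+\tilde O(\lambda\eta)$, where

$$\Gamma=\begin{cases}\varepsilon I+\hat A^\top\hat A-H&\text{for the averaged gain,}\\ \hat A^\top\bar A+\bar A^\top\hat A-2\hat A^\top\hat A&\text{for the original gain.}\end{cases}$$

Expand $\frac12g^\top H^{-1}g$ to first order in $(g,H)$. The remainder is $\tilde O(\lambda^2R^2)$ because $H,H_+\ge\varepsilon I$. Using $g=-Hv$, we get

$$\tfrac12g_+^\top H_+^{-1}g_+-\tfrac12g^\top H^{-1}g=-\lambda\big[y^\top\bar Av+v^\top(H+\tfrac12\Gamma)v\big]+\tilde O(\lambda\eta R^2).$$

Multiply by $h=\tau/\lambda$ and add (12). The terms $y^\top\bar Av$ cancel. Since $h_+\le h$,

$$E_+-E\le-\tau\,v^\top(H+\tfrac12\Gamma)v+\tilde O(\tau\eta R^2).$$

For the averaged gain, $H+\frac12\Gamma=\frac12(H+\varepsilon I+\hat A^\top\hat A)\ge\varepsilon I$, so we may take $c=\varepsilon$.

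For the original gain, the quadratic form equals $\varepsilon\|v\|^2+\langle\hat Av,\bar Av\rangle$. By (9) and Lemma C.2, both $\hat A$ and $\bar A$ are within $\tilde O(\eta)$ of $\mathcal A_\infty$. So we may take $c=\varepsilon-\varepsilon_0$. □

### C.4 Stability

Index the blocks by $j$, with starting times $n_j$, and put $T_j=\sum_{l<j}\tau_l$. Each $\tau_j$ lies between $t_{n_{j+1}}-t_{n_j}$ and twice that quantity. By Lemma C.3, late regular blocks satisfy

$$E_{j+1}\le E_j-c\tau_j\|v_j\|^2+e_jR_j^2,\qquad\|\theta_{n_{j+1}}-\theta_{n_j}\|\le\tau_j\|v_j\|+e_jR_j , \tag{13}$$

where $e_j=C(\log n_j)^C\tau_jn_j^{-\kappa}$ is deterministic.

Let $s_j=n_j^{-\kappa/3}$. Since $T_j\lesssim n_j^{1-a}$ and $\kappa>3(1-a)$,

$$\sum_{l\ge j}e_l(1+T_l)\lesssim n_j^{2(1-a)-\kappa},\qquad\sum_{l\ge j}e_l(1+T_l)=o(s_j),\qquad s_j(1+T_{j+1})\to0 . \tag{14}$$

*Case (a).* Every late block is regular. Sum the first inequality in (13), using $E\ge0$, to bound $\sum\tau_l\|v_l\|^2$. Then sum the second and apply Cauchy-Schwarz. For a finite random $C$, this gives

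$$R_j^2\le C(1+T_j)\Big(1+\sum_{l<j}e_lR_l^2\Big).$$

By (14) and the discrete Gronwall inequality, $R_j^2/(1+T_j)$ is bounded.

*The start of a stage.* Suppose a stage starts from $\theta^\circ$ at a late time $n^\circ$. Let $j^\circ$ be the first block with $n_j-3w_j\ge n^\circ$. Up to time $n_{j^\circ}<2n^\circ$ the parameter moves by $\tilde O(\eta)$, so no update is refused and no test occurs. Thus

$$\theta_{n_{j^\circ}}=\theta^\circ+o(1),\qquad E_{j^\circ}=V(\theta^\circ)+o(1). \tag{15}$$

Each block from $j^\circ$ onward is regular as long as no refusal or restart has occurred by its end.

*Case (b).* Consider a stage that starts late, and suppose blocks $j^\circ,\dots,j-1$ are regular. By (13) and (15),

$$V(\theta_{n_j})\le V(\theta_0)+1,\qquad\|\theta_{n_j}-\theta_0\|\le1+\sqrt{T_j(V(\theta_0)+1)/c}.$$

If $a=1$, the second bound is $O(\sqrt{\log n_j})$. If $\|\bar f\|$ is coercive, the first confines $\theta_{n_j}$ to a fixed compact set. In either case, a movement of $o(1)$ during block $j$ cannot reach the boundary of the permitted ball. So block $j$ is regular too. By induction the stage never ends, and there are finitely many stages.

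*Proof of (i).* In both cases all late blocks are regular, and $R_j^2=O(1+T_j)$. By (13) and (14), $E_j$ converges to a finite limit $V_\infty$, and

$$\sum_j\tau_j\|v_j\|^2<\infty . \tag{16}$$

For $k$ in block $j$, $E_j-V(\theta_k)\lesssim\eta_jR_j^2$, so this difference is $o(s_j)$. Hence $V(\theta_n)\to V_\infty$. Applying Cauchy-Schwarz to the tails of (16), and using (13) and (7), gives $\|\theta_n\|=o(\sqrt{t_n})$.

### C.5 Convergence

For a level $V_*$, define

$$\Delta_j=E_j-V_*+\sum_{l\ge j}e_lR_l^2 .$$

Then $\Delta_j=V(\theta_{n_j})-V_*+o(s_j)$. On late regular blocks, $\Delta_j-\Delta_{j+1}\ge c\tau_j\|v_j\|^2$.

**Lemma C.4.** Fix a closed ball $\mathcal K$, a level $V_*$ and $M\ge1$, and let $\Psi$ be as in Section A.3. There exist $\bar\Delta>0$ and $C$ such that the following holds for all sufficiently large $j_1$ and all $j_2\ge j_1$. Suppose blocks $j_1,\dots,j_2-1$ are regular, $\Delta_{j_1}\le\bar\Delta$ and $\Delta_{j_2}\ge0$. Then:

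(i) As $j_1\to\infty$, uniformly in $j_2$,

$$\sum_{j_1\le j<j_2,\ \theta_{n_j}\in\mathcal K}\|\theta_{n_{j+1}}-\theta_{n_j}\|\le C\Psi(\Delta_{j_1})+o(1).$$

(ii) If $\theta_{n_j}\in\mathcal K$ for $j_1\le j<j_2$, then $\Delta_{j_2}\le[M(1+T_{j_2}-T_{j_1})]^{-1}$.

*Proof.* Choose $\bar\Delta\le1/M$ with $2\bar\Delta<\bar s$ and $\Psi(2\bar\Delta)\le1$. There are two kinds of blocks.

*Blocks with $\Delta_j\le s_j$.* Over those contained in $[2^i,2^{i+1})$, monotonicity and non-negativity of $\Delta$ give $\sum\tau_j\|v_j\|^2\le2^{-i\kappa/3}/c$. Also $\sum\tau_j\le2^{i(1-a)}$. By Cauchy-Schwarz,

$$\sum\tau_j\|v_j\|\le c^{-1/2}\,2^{i(1-a-\kappa/3)/2},$$

and the right side is summable in $i$.

*Blocks with $\Delta_j>s_j$ and $\theta_{n_j}\in\mathcal K$.* Here $s=V(\theta_{n_j})-V_*$ lies in $[\Delta_j/2,2\Delta_j]$. The radius $\delta$ in Lemma C.2 is $\tilde O(s_j^3)$, so it is at most $s^2$. Lemmas A.3 and C.2 give

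$$1/\psi(s)\le\sigma_{s^2}(\theta_{n_j})\le\|g_j\|+\tilde O(s_j^3).$$

Since $1/\psi(s)\ge s\ge s_j/2$, the error term is at most half of the left side. Also $\|g_j\|\le C_{\mathcal K}\|v_j\|$. Therefore

$$\|v_j\|\ge\frac1{2C_{\mathcal K}\psi(\Delta_j/2)}\ge\frac{\Delta_j}{4C_{\mathcal K}\Psi(\bar\Delta)} . \tag{17}$$

The first inequality in (17) and monotonicity of $\psi$ imply

$$\tau_j\|v_j\|\le\frac{2C_{\mathcal K}}c\psi(\Delta_j/2)(\Delta_j-\Delta_{j+1})\le\frac{4C_{\mathcal K}}c\big[\Psi(\Delta_j/2)-\Psi(\Delta_{j+1}/2)\big].$$

Sum over both kinds of blocks, and use (13) with $\sum e_jR_j<\infty$. This proves (i).

For (ii), shrink $\bar\Delta$ so that (17) gives $\Delta_j-\Delta_{j+1}\ge M\tau_j\Delta_j^2$. On blocks of the second kind, then, $1/\Delta_{j+1}\ge1/\Delta_j+M\tau_j$, with $1/0=\infty$. On blocks of the first kind, $\Delta_{j+1}\le s_j\le[M(1+T_{j+1})]^{-1}$ by (14). Induction from $\Delta_{j_1}\le1/M$ proves (ii). □

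*Proof of (ii)–(iv) of Thm. 2.2.* Suppose $\|\theta_n\|$ does not tend to infinity. The movement within a block tends to zero, so $\{\theta_{n_j}\}$ has a limit point $\theta_\infty$. Apply Lemma C.4 with $\mathcal K=B(\theta_\infty,1)$ and $V_*=V_\infty$, so that $\Delta_j$ eventually decreases to zero.

Choose a late $j_1$ such that $\|\theta_{n_{j_1}}-\theta_\infty\|<\frac12$ and the bound in Lemma C.4 (i) is less than $\frac12$. Then $\{\theta_{n_j}:j\ge j_1\}$ cannot leave $\mathcal K$, and it has finite length. Hence $\theta_n\to\theta_\infty$.

Lemma C.4 (ii) gives $\limsup T_j\Delta_j\le1/M$ for every $M$. Together with (14), this shows $V(\theta_n)-V_\infty=o(1/t_n)$.

The matrices $H_{n_j}$ are bounded in case (a), and also whenever $\theta_n$ converges. In either situation (16) gives $\sum\tau_j\|g_j\|^2<\infty$. The values $\tau_j$ in $[2^i,2^{i+1})$ sum to at least $2^{i(1-a)}/2$. So the least value of $\|g_j\|^2$ in that interval is $o(2^{-i(1-a)})$. The radius and the error in Lemma C.2 are both $o(n^{-5\kappa/6})$, which proves (iv).

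If $\theta_n$ converges, then (iv) and lower semicontinuity give $\sigma_0(\theta_\infty)=0$. This completes (ii). Finally, coercivity and (i) imply that $\{\theta_n\}$ is bounded, which gives (iii). □

## D Proof of Thm. 2.3

Let $\theta^*$ be a root. Apply Lemma C.4 with $\mathcal K=B(\theta^*,1)$, $V_*=0$ and $M=16$. With this level, $\Delta_j\ge V(\theta_{n_j})\ge0$ for all $j$. Choose $\Delta'\in(0,\bar\Delta]$ with $C\Psi(\Delta')\le\frac18$, and let

$$O=\{\theta:\|\theta-\theta^*\|<\tfrac14,\ V(\theta)<\Delta'/2\}.$$

This set is open and nonempty.

Suppose there are infinitely many stages. By density, infinitely many start in $O$. Take one that starts at a sufficiently late time $n^\circ$. By (15), $\Delta_{j^\circ}\le\Delta'$ and $\|\theta_{n_{j^\circ}}-\theta^*\|<\frac12$. We show by induction that every block $j\ge j^\circ$ is regular.

Assume that blocks $j^\circ,\dots,j-1$ are regular. The bound in Lemma C.4 (i) is less than $\frac12$, so $\theta_{n_l}\in\mathcal K$ for $j^\circ\le l\le j$. Part (ii) of that lemma then gives

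$$\|\bar f(\theta_{n_j})\|^2\le2\Delta_j\le\frac1{8(1+T_j-T_{j^\circ})}.$$

During block $j$ the parameter moves by $o(1)$, and the permitted radius exceeds 3. So no update is refused.

If the block ends at a power of two $n'$, then $\hat y_{n'}$ is the average of the samples of $f$ over this block. By (7) and (8), which do not require regularity, $\hat y_{n'}=\bar f(\theta_{n_j})+\tilde O(\eta_j)$. Also $1+t_{n'}-t_{n^\circ}\le2(1+T_j-T_{j^\circ})$. Hence

$$(1+t_{n'}-t_{n^\circ})\|\hat y_{n'}\|^2\le\tfrac12+\tilde O\big((1+T_j)\eta_j^2\big)<1 .$$

No restart occurs, so block $j$ is regular.

This stage therefore never ends, which is a contradiction. So there are finitely many stages.

In the last stage the parameter remains in a fixed ball, and all late blocks are regular. The arguments of Sections C.4 and C.5 show that $\theta_n$ converges to some $\theta_\infty$, with $V(\theta_n)-V(\theta_\infty)=o(1/t_n)$. Every test in this stage is passed and $t_n\to\infty$, so $\hat y_{2^i}\to0$. By (7) and (8), $\hat y_{2^i}\to\bar f(\theta_\infty)$. Thus $\bar f(\theta_\infty)=0$, and $\|\bar f(\theta_n)\|^2=o(1/t_n)$. □
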